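\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Dale's Law and Tight Balance Emerge at an Exactly Solvable Phase Transition of Lateral Predictive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Simulations of small lateral predictive coding networks suggest that trading energy against information can create excitatory and inhibitory neurons. We prove that it does, by solving the model in the large-size limit for inputs with one dominant mode and a weak noise floor. No sign pattern or symmetry is imposed on the synapses. Below an explicit temperature every optimal network splits into two cell types, which obey Dale's law and whose excitation and inhibition cancel. We determine the free energy, the excitatory fraction, the synaptic strengths and the spectrum, for every power-law energy cost. For $N$ units with quadratic cost and uniform input correlation $c$, the transition is discontinuous when $N(1-c)<4$ and occurs at $T=(1-c)/2$. At still stronger correlation the optimal network condenses onto two hub units. This second transition produces an energy jump at every finite size, and an energy--information barrier separates the two competing states.
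\end{abstract}

\maketitle

\subsection{Introduction}

Two regularities of cortical circuits call for an explanation. A neuron either excites all its targets or inhibits all of them (Dale's law), and the excitation and inhibition arriving at a neuron nearly cancel. Theories of balanced networks usually start from two given populations~\cite{vVS,RA}. Normative theories relate balance to efficient coding, but the two cell types are then built into the architecture or the objective~\cite{BMD,LP}. It is natural to ask whether both regularities follow from one principle that treats all units alike and leaves every synaptic sign free.

Huang, Zhou, Huang and Zhou proposed a candidate in lateral predictive coding (LPC)~\cite{HZHZ}. They minimized a free energy $F=E-TS$ over stable linear recurrent networks, and found that the ideal-gas law $E=NT/2$ holds in a range of temperatures. At lower temperatures, simulated annealing on up to ten units showed a sudden change to a network with balanced excitatory and inhibitory groups. Later work considered an absolute-value energy and feature detection~\cite{HWZ}, and the response time~\cite{CHWZ}. For more than two units, the evidence for the balanced phase has remained numerical. It was not known whether this phase survives in large networks, where it begins, or what selects it. The obstacle is the stability condition on a non-symmetric weight matrix, which is non-convex and is active in this phase.

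Here we answer these questions. We show that, in a large network of low free energy, stability reduces to two linear constraints on the mean outgoing weights of the units. The free energy then becomes exactly solvable, and all its minimizers can be described (Theorem~1). The solution covers heterogeneous inputs and non-quadratic costs. We also find a transition to a two-hub network and prove that it comes with metastability (Theorem~2), a possibility raised in Ref.~\cite{HZHZ} in connection with gradual learning. Complete proofs are in the Supplementary Information.

\subsection{Model and free energy}

The network responds to an input $s\in\mathbb R^N$ according to $\dot x=s-Ax$, where $A=I+W$ and $w_{ii}=0$. Unit $j$ inhibits unit $i$ if $w_{ij}>0$ and excites it if $w_{ij}<0$. We call $A$ \emph{admissible} if it has unit diagonal, is invertible, and has no eigenvalue with negative real part. It is \emph{strictly stable} if all the real parts are positive. Our lower bounds hold for all admissible networks, and our constructions are strictly stable.

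The steady state is $x=A^{-1}s$, and
\begin{equation}
F=E-TS,\qquad E=\sum_i\langle|x_i|^p\rangle,\qquad S=-\ln\det A .
\end{equation}
The input correlation matrix $C=\langle ss^\top\rangle$ is positive definite. The model of Ref.~\cite{HZHZ} has $p=2$, and then only $C$ matters. For other $p>0$ we take $s$ to be centered Gaussian.

Let $k_p$ be the $p$-th absolute moment of a standard Gaussian and put $\tau=(T/pk_p)^{2/p}$, so that $\tau=T/2$ for $p=2$. Define
\begin{equation}
\Gamma=(C/\tau)^{1/2},\qquad Y=\Gamma^{-1}A,\qquad X=(Y^\top Y)^{-1}=\langle xx^\top\rangle/\tau,\qquad \psi(t)=t-1-\ln t\ge0 .
\end{equation}
With $R_{ij}=X_{ij}/\sqrt{X_{ii}X_{jj}}$, substitution gives
\begin{equation}
F=\frac{NT}{p}+T\ln\det\Gamma+\frac T2\,\Phi,\qquad
\Phi=\frac2p\sum_i\psi\bigl(X_{ii}^{p/2}\bigr)+\Tr\psi(R).
\label{eq:Phi}
\end{equation}
Thus $\Phi\ge0$ measures the excess over the ideal-gas free energy. For $p=2$ it equals $\Phi_2\equiv\Tr\psi(X)$. Its sublevel sets are compact, so the minimum $\Phi_{\min}$ over admissible networks is attained.

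We consider inputs made of a common signal, a noise floor and weaker correlations:
\begin{equation}
\Gamma=N\sqrt\eta\;\hat h\hat h^\top+g\,\Pi+\Delta,\qquad \Pi=I-\hat h\hat h^\top,\qquad \Delta\succeq0,\qquad \Delta\hat h=0 .
\label{eq:Gamma}
\end{equation}
Here $\hat h=h/\sqrt N$ is a unit vector, and $h_i$ is the share of the common signal received by unit $i$. The numbers $\eta$ and $g$ measure the signal and the noise against the temperature. Both grow on cooling.

\emph{Assumption (A).} As $N\to\infty$, the $h_i$ stay in a fixed compact interval of $(0,\infty)$ and their empirical distribution converges. Moreover $\max_i\Delta_{ii}=O(1)$ and $\Tr\Delta=o(N)$.

This allows, for example, any fixed number of further modes with entries $O(N^{-1/2})$ whose variances are a vanishing fraction of the leading one. The \emph{uniform input} of Ref.~\cite{HZHZ}, with $c_{ii}=1$ and $c_{ij}=c$, has
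\begin{equation}
h=\one,\qquad\Delta=0,\qquad g^2=\frac{1-c}{\tau},\qquad \eta=\frac{1+(N-1)c}{N^2\tau}.
\end{equation}
We measure balance by
\begin{equation}
\mathcal O_{EI}=1-\frac1N\sum_i\frac{|\sum_jw_{ij}h_j|}{\sum_j|w_{ij}|h_j},
\end{equation}
which for uniform input is the order parameter of Ref.~\cite{HZHZ}.

\subsection{Two cell types and tight balance}

An overbar denotes the average over units. Put $\mu=\overline{h^{-2}}$ and $L(f)=\max\{\overline{d/h^2}:d\in[0,1]^N,\ \bar d\le f\}$, and let
\begin{equation}
q_-=\mu\,(1-g)_+^2,\qquad q_+=\mu+g\,(g-2)_+\,L(1/g),
\end{equation}
where $t_+=\max(t,0)$. For uniform input $q_+=\max(1,g-1)$. We use the same letter for a convergent parameter and its limit. Conditions such as $g>2$ refer to the limit.

\medskip
\noindent\textbf{Theorem 1.} \emph{Assume (A), fix $p>0$, and let $g$ and $\eta$ converge to positive limits as $N\to\infty$.}

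\emph{(a) Let $q_*$ be the point of $[q_-,q_+]$ nearest to $\eta$. Then}
\begin{equation}
\Phi_{\min}\to\phi\equiv\psi(\eta/q_*).
\end{equation}

\emph{(b) Suppose $\eta>q_+$ and $g\ne2$. Put $f=0$ if $g<2$ and $f=1/g$ if $g>2$. Every sequence of admissible networks with $\Phi\to\phi$ has a set $\mathcal E$ of $(f+o(1))N$ units, empty if $g<2$, such that}
\begin{equation}
\frac1{N^2}\sum_{i\ne j}\Bigl(w_{ij}-\frac{h_i}{h_j}\,t_j\Bigr)^2\to0,\qquad
t_j=\begin{cases}-(g-1),&j\in\mathcal E,\\ 1,&j\notin\mathcal E.\end{cases}
\label{eq:dale}
\end{equation}
\emph{The units of $\mathcal E$ are those with the smallest $h_j$, in the sense that $N^{-1}\sum_{j\in\mathcal E}h_j^{-2}\to L(f)$. The order parameter $\mathcal O_{EI}$ tends to $0$ if $g<2$ and to $1$ if $g>2$. The eigenvalue distribution of $A$ converges to}
\begin{equation}
f\,\delta_g+\tfrac12(1-f)\,(\delta_{{\rm i}g}+\delta_{-{\rm i}g}).
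\label{eq:spec}
\end{equation}
\emph{If $\|\Delta\|=O(1)$, then all but $o(N)$ units $j$ have only $O(1)$ outgoing weights whose sign differs from that of $t_j$.}
\medskip

The mechanism is as follows. The dominant mode forces $w_{ij}\approx h_ia_j$ for some vector $a$. Representing the common signal costs $\psi(\eta/q)$, where $q=\overline{a^2}$, so at low temperature $q$ should be as large as possible. Whitening the noise forces the remainder $A-ha^\top$ to be close to $gU$ with $U$ orthogonal. The absence of self-connections then gives $h_ja_j\approx1-gd_j$, with $d_j=U_{jj}$. The main step of the proof shows that stability permits exactly the profiles
\begin{equation}
0\le d_j\le1,\qquad \bar d\le1/g .
\label{eq:D}
\end{equation}
For such a profile $q$ equals
\begin{equation}
Q(d)\equiv\overline{(1-gd)^2/h^2}=\mu+g(g-2)\,\overline{d/h^2}-g^2\,\overline{d(1-d)/h^2}.
\label{eq:Q}
\end{equation}
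The last term drives each $d_j$ to $0$ or $1$, which creates two discrete types. The middle term changes sign at $g=2$. Beyond that point the network makes as many excitatory units as stability allows, and the resulting equality $\bar d=1/g$ is the balance condition $\sum_jh_ja_j=0$.

For uniform input, Theorem~1 describes the limit in which $\theta=N(1-c)$ is fixed, so that $\eta=g^2/\theta$. With the phase labels of Ref.~\cite{HZHZ}, it gives the following diagram.
\begin{center}
\begin{tabular}{lll}
\hline\hline
phase & range & $\phi$\\ \hline
$\alpha$, high temperature & $g<\sqrt\theta/(1+\sqrt\theta)$ & $\psi\bigl(g^2/[\theta(1-g)^2]\bigr)$\\
$\beta_2$, inhibitory & $\sqrt\theta<g<2$ & $\psi(g^2/\theta)$\\
$\gamma$, two balanced types\quad{} & $g>2$ and $g^2>\theta(g-1)$\quad{} & $\psi\bigl(g^2/[\theta(g-1)]\bigr)$\\
$\beta_1$, ideal gas & remaining region & $0$\\
\hline\hline
\end{tabular}
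\end{center}
For $\theta>4$ the balanced phase is entered from the ideal-gas phase, with no kink in $\phi$. For $\theta<4$ it is entered from the inhibitory phase at $g=2$, where $\phi$ has a kink and $\mathcal O_{EI}$ jumps from $0$ to $1$. The transition temperature is
\begin{equation}
T_{EI}=\frac{1-c}{2}\quad(p=2),\qquad\qquad T_{EI}=\sqrt{\frac{1-c}{2\pi}}\quad(p=1).
\label{eq:TEI}
\end{equation}
At this point half of the units turn excitatory.

The optimal energy obeys $pE/T-N=\frac12\,{\rm d}\Phi_{\min}/{\rm d}\ln g$ at almost every $T$. After averaging over any fixed interval of $\ln T$, it therefore converges:
\begin{equation}
\frac{pE}{T}-N\to\frac{g^2}{\theta}-1\quad(\beta_2),\qquad\quad
\frac{pE}{T}-N\to\Bigl(\frac{g^2}{\theta(g-1)}-1\Bigr)\frac{g-2}{2(g-1)}\quad(\gamma).
\end{equation}
The latent heat is $(4/\theta-1)T/p$. The second expression vanishes at $g=2$, which accounts for the observation in Ref.~\cite{HZHZ} that the ideal-gas law is nearly restored just below the transition.

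The limit is already close to the data of Ref.~\cite{HZHZ}. For $(N,c)=(5,0.8)$, $(5,0.6)$ and $(10,0.8)$, Eq.~(\ref{eq:TEI}) gives $0.1$, $0.2$ and $0.1$. The reported transitions are at $0.138$, $0.220$ and $0.108$. The ten-unit network below the transition has five excitatory units, with outgoing weights between $-1.06$ and $-0.99$, and eight of its eigenvalues are near $1.99$ or $\pm1.91{\rm i}$. The predictions are five units, weight $-1$, and eigenvalues $2$ and $\pm2{\rm i}$.

\subsection{Hub condensation and metastability}

We now take uniform input and $p=2$, and let the correlation be stronger still. Put
\begin{equation}
\kappa=\frac{N\eta}{g^2}=\frac{1+(N-1)c}{N(1-c)},
\end{equation}
so that $\kappa\sim1/(1-c)$ as $c\to1$. The networks above have $\Phi\approx\eta/q_+$ when $\eta$ is large. A network can instead give up the whitening of one noise direction, at a cost of about $\ln\kappa$.

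\medskip
\noindent\textbf{Theorem 2.} \emph{Consider any sequence of parameters $(N,c,T)$ with $N\ge2$ such that $c\to1$, $\eta/\ln\kappa\to\Lambda\in(0,\infty)$, and $g$ has a finite limit, possibly zero. Let $q_+=\max(1,g-1)$.}

\emph{(a) $\Phi_{\min}/\ln\kappa\to\min(\Lambda/q_+,1)$.}

\emph{(b) If $\Lambda<q_+$ and $g\ne2$, the optimal networks satisfy Eq.~(\ref{eq:dale}), with $f$ as in Theorem~1.}

\emph{(c) If $\Lambda>q_+$, then $\Phi_{\min}=\ln(\kappa/2)+o(1)$. Every optimal network has two hubs, say units $1$ and $2$, with signs $\epsilon_1,\epsilon_2\in\{\pm1\}$, such that uniformly in $i\ne j$}
\begin{equation}
\sqrt{2T}\,w_{ij}=o(1)+\begin{cases}2\epsilon_j,&i,j\le2,\\ \epsilon_j,&j\le2<i,\\ 0,&j>2.\end{cases}
\label{eq:hub}
\end{equation}
\emph{If $N$ is bounded, one hub is excitatory and the other is inhibitory.}

\emph{(d) If $\Lambda>q_+$, there is also a local minimum with $\Phi=(\Lambda/q_++o(1))\ln\kappa$. On every continuous path of admissible networks from it to an optimal network, $\Phi$ exceeds its starting value somewhere by at least $(1-o(1))\ln\kappa$.}
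\medskip

For large $N$ the inhibitory, two-type and hub phases therefore meet at $g=2$ and $N(1-c)\ln N=4$. Since Theorem~2 allows fixed $N$, it also gives a true discontinuity at every size.

\medskip
\noindent\textbf{Corollary.} \emph{Fix $N\ge2$. For all $c$ close enough to $1$, the optimal energy is discontinuous at a temperature $T_c$ where two optimal networks coexist. As $c\to1$ we have $T_c\sim2/(N\ln\frac1{1-c})$. One network has all $w_{ij}\to1$ ($i\ne j$) and $E\to1/N$. The other satisfies Eq.~(\ref{eq:hub}) and has $E\sim NT_c/2$.}
\medskip

The two hubs can be recognized in the matrix of phase $\gamma_3$ listed in Ref.~\cite{HZHZ} for $N=5$, $c=0.99$ and $T=0.03445$. Its largest entries are $w_{14}=7.59$ and $w_{41}=-6.46$, while Eq.~(\ref{eq:hub}) gives $\pm7.62$.

\subsection{Discussion}

Discrete cell types and balance both follow from the energy--information trade-off, once self-connections are excluded and stability is required. They hold for every optimal network in the balanced phase, whatever the exponent of the cost. Equation~(\ref{eq:spec}) also shows that these networks are marginally stable, so their response time diverges with $N$. In the ensembles of Ref.~\cite{CHWZ} a fast response could be obtained at no cost. In the phases $\beta_2$ and $\gamma$ it cannot.

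The results have definite limits. The excess free energy in Theorem~1 is of order $T$ rather than $NT$, although it fixes almost all the synaptic signs. At finite $N$ the transition at $T_{EI}$ may split into several steps, and we have not treated $g\to\infty$. Excitatory units are never the majority here, unlike in cortex. Finally, some form of single-mode dominance is needed. If $C=C_0\oplus C_0$ with $C_0\succeq\tau I$, then $A=\bigl(\begin{smallmatrix}I&K\\-K&I\end{smallmatrix}\bigr)$ with $K=(C_0/\tau-I)^{1/2}$ is strictly stable and has $\Phi=0$. General inputs with several comparable modes, and nonlinear dynamics, are not covered.

\clearpage
\begin{center}\textbf{Supplementary Information}\end{center}

We write $s_1(M)\ge s_2(M)\ge\cdots$ for singular values, and $\|M\|$, $\|M\|_F$, $\|M\|_1$ for the operator, Frobenius and trace norms. We use Weyl's inequality~\cite{Weyl}: the product of the $k$ largest eigenvalue moduli is at most $s_1\cdots s_k$. The relation $u\asymp v$ means that $u/v$ is bounded above and away from zero.

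\subsection{Separating the common mode}

For any network put
\begin{equation}
a=A^\top h/N=\sqrt{N\eta}\;Y^\top\hat h,\qquad q=\|a\|^2/N,\qquad\hat a=a/\|a\| .
\end{equation}
Equation~(\ref{eq:Gamma}) gives
\begin{equation}
A=ha^\top+g\,\Pi Y+\Delta Y,\qquad\quad \hat a^\top X\hat a=\eta/q .
\label{eq:split}
\end{equation}
By the Cauchy--Schwarz inequality, $(\Delta M)_{jj}^2\le\Delta_{jj}(M^\top\Delta M)_{jj}$ for any matrix $M$. Under (A), uniformly over $M$ of bounded norm,
\begin{equation}
\sum_j(\Delta M)_{jj}^2=o(N),\qquad\quad\|\Delta M\|_1\le\|M\|\Tr\Delta=o(N).
\label{eq:Delta}
\end{equation}

Let $\Pi Y=\sum_{k=1}^{N-1}y_ku_kv_k^\top$ be a singular value decomposition with $y_1\ge\dots\ge y_{N-1}>0$, and let $n$ be a unit null vector of $\Pi Y$. Define
\begin{equation}
\xi=\frac{N\eta}{(a\cdot n)^2}\ge\frac\eta q,\qquad\Psi=\sum_k\psi(y_k^{-2}),\qquad\Omega^2=\sum_k(y_k-1)^2 .
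\end{equation}

\noindent\textbf{Lemma 1.} \emph{We have $\det X=\xi\prod_ky_k^{-2}$, and}
\begin{equation}
\Phi_2\ge\psi(\xi)+\Psi,\qquad\quad e^{\Psi}\ge\prod_k\Bigl(1+\frac{(y_k-1)^2}{3}\Bigr)\ge\frac{\Omega^2}{3}.
\end{equation}

\noindent\emph{Proof.} In the orthonormal bases $(n,v_1,v_2,\dots)$ and $(\hat h,u_1,u_2,\dots)$, the matrix $Y$ is triangular with diagonal $(\pm\xi^{-1/2},y_1,y_2,\dots)$. This gives $\det X$, and also $\Tr X=\|Y^{-1}\|_F^2\ge\xi+\sum_ky_k^{-2}$. The first inequality follows.

The function $e^{\psi(y^{-2})}=y^2e^{y^{-2}-1}$ equals $1$ at $y=1$. Its derivative $2(y-1/y)e^{y^{-2}-1}$ has the sign of $y-1$ and modulus at least $2|y-1|/3$. Hence it is at least $1+(y-1)^2/3$. \hfill$\square$

\subsection{The constraints imposed by stability}

A rank-one term can move all the eigenvalues of an orthogonal matrix: deleting one entry of a cyclic shift makes it nilpotent. We must therefore rule out that the large term $ha^\top$ stabilizes an otherwise unstable bulk. A lower bound on the determinant, which the free energy supplies, is enough. Comparing logarithmic potentials is a standard method~\cite{Widom,TV,OW}, and we prove the deterministic form that we need.

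\medskip
\noindent\textbf{Lemma 2.} \emph{Let $U$ be an $N\times N$ orthogonal matrix and $M=U+D$. Suppose that $\ell\equiv\sum_k\ln(1+s_k(D))=o(N)$ and $\ln|\det M|\ge-o(N)$. Then, for every bounded continuous function on $\mathbb C$, its averages over the eigenvalues of $M$ and over those of $U$ differ by $o(1)$.}

\medskip
\noindent\emph{Proof.} Let $\lambda_k$ be the eigenvalues of $M$. Since $s_k(M)\le1+s_k(D)$, Weyl's inequality gives $\sum_k(\ln|\lambda_k|)_+\le\ell$. Hence
\begin{equation}
\sum_k\bigl|\ln|\lambda_k|\bigr|\le2\ell-\ln|\det M|\le o(N),
\end{equation}
so all but $o(N)$ of the $\lambda_k$ have modulus $1+o(1)$.

For $z=2e^{{\rm i}\varphi}$ we have $\|(z-U)^{-1}\|\le1$, and thus $|\det(I-(z-U)^{-1}D)|\le e^\ell$. The function
\begin{equation}
H(\varphi)=\ell+\ln|\det(z-U)|-\ln|\det(z-M)|
\end{equation}
is therefore non-negative. The mean of $\ln|z-\lambda|$ over $\varphi$ is $\ln\max(2,|\lambda|)$, so the mean of $H$ is at most $\ell$. It follows that every Fourier coefficient of $H$ has modulus at most $\ell$.

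For $m\ge1$, the mean of $e^{{\rm i}m\varphi}\ln|z-\lambda|$ is $-(\tilde\lambda/2)^m/(2m)$, where $\tilde\lambda=\lambda$ if $|\lambda|\le2$ and $\tilde\lambda=4\lambda/|\lambda|^2$ otherwise. Therefore
\begin{equation}
\Bigl|\sum_k\tilde\lambda_k^m-\Tr U^m\Bigr|\le2^{m+1}m\,\ell=o(N)
\end{equation}
for each fixed $m$. As $|\tilde\lambda_k|\le2$, replacing $\tilde\lambda_k$ by $\lambda_k/|\lambda_k|$ changes the sum by $o(N)$. The density of trigonometric polynomials on the unit circle completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Lemma 3.} \emph{Assume (A), let $g$ converge to a positive limit, and let $\eta$ be bounded away from zero. Consider admissible networks such that either (i) $\Phi_2=O(1)$, or (ii) $\Delta=0$, $\Phi_2=o(N)$ and $\Omega^2=o(N)$. Then $\max_ja_j^2=o(N)$ and}
\begin{equation}
q_--o(1)\le q\le q_++o(1).
\label{eq:qrange}
\end{equation}
\emph{If in addition $q\to q_+$ and $g\ne2$, then Eqs.~(\ref{eq:dale}) and (\ref{eq:spec}) hold, with a set $\mathcal E$ as in Theorem~1.}

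\medskip
\noindent\emph{Proof.} In case (i), $\|Y\|$ is bounded, and so is $\Omega$ by Lemma~1. Thus in both cases $\Omega^2=o(N)$ and Eq.~(\ref{eq:Delta}) holds for $M=Y$. The matrix $U=\sum_ku_kv_k^\top+\hat hn^\top$ is orthogonal, and $Z=\Pi Y-U$ has $\|Z\|_F^2=\Omega^2+1=o(N)$. The diagonal of
\begin{equation}
A=gU+ha^\top+gZ+\Delta Y
\end{equation}
gives
\begin{equation}
\sum_j(h_ja_j-1+gU_{jj})^2=o(N).
\label{eq:diag}
\end{equation}
In particular $\|a\|^2=O(N)$ and $\max_ja_j^2=o(N)$.

We apply Lemma~2 to $M=A/g$. Here $D$ is a rank-one matrix of norm $O(N)$ plus $D'=Z+\Delta Y/g$, and $\|D'\|_1\le\sqrt N\|Z\|_F+o(N)=o(N)$. Since $s_{k+1}(D)\le s_k(D')$, we get $\ell\le O(\ln N)+\|D'\|_1=o(N)$. Next, $\det M=\det(\Gamma/g)(\det X)^{-1/2}$, and $\det(\Gamma/g)\ge1$ for large $N$. The arithmetic--geometric mean inequality gives $N\psi((\det X)^{1/N})\le\Phi_2=o(N)$, so $\ln\det X=o(N)$. Both hypotheses of Lemma~2 hold.

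The eigenvalues $\lambda_k$ of $A/g$ have non-negative real parts, with sum $N/g$. By Lemma~2, every limit $\nu$ of the eigenvalue distribution of $U$ is supported on the closed right half of the unit circle, and
\begin{equation}
\Tr U=\sum_k\min(\operatorname{Re}\lambda_k,1)+o(N)\le N/g+o(N).
\end{equation}
The negative part of the symmetric matrix $(U+U^\top)/2$ has trace $o(N)$, so $\sum_j(-U_{jj})_+=o(N)$. Let $d_j$ be $(U_{jj})_+$ multiplied by a common factor $1-o(1)$, chosen so that Eq.~(\ref{eq:D}) holds. Then $\sum_j(d_j-U_{jj})^2=o(N)$, and Eq.~(\ref{eq:diag}) gives $q=Q(d)+o(1)$. The definition of $Q$ gives $Q(d)\ge q_-$, and the identity (\ref{eq:Q}) gives $Q(d)\le q_+$. This proves Eq.~(\ref{eq:qrange}).

Now let $q\to q_+$. If $g<2$, Eq.~(\ref{eq:Q}) forces $\bar d\to0$, and we take $\mathcal E$ empty. If $g>2$, it forces $\overline{d(1-d)}\to0$ and $\overline{d/h^2}\to L(1/g)$. The slope of $L$ on $[0,1]$ is at least $\min_jh_j^{-2}$, so $\bar d\to1/g$, and we take $\mathcal E=\{j:d_j>1/2\}$. In both cases $d$ approaches the indicator of $\mathcal E$ in mean square. This gives the stated properties of $\mathcal E$, and $\overline{(ha-t)^2}\to0$. Since $\|A-ha^\top\|_F\le g(\sqrt N+\Omega)+\|\Delta Y\|_1=o(N)$, Eq.~(\ref{eq:dale}) follows.

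Finally, $\int\operatorname{Re}z\,{\rm d}\nu=\lim\bar d=f$, whereas
\begin{equation}
\int(\operatorname{Re}z)^2\,{\rm d}\nu=\lim\frac1N\Bigl\|\frac{U+U^\top}2\Bigr\|_F^2\ge\lim\overline{d^2}=f .
\end{equation}
As $0\le\operatorname{Re}z\le1$ on the support of $\nu$, this forces $\operatorname{Re}z\in\{0,1\}$. Symmetry under complex conjugation gives Eq.~(\ref{eq:spec}). \hfill$\square$

\subsection{Stable networks with a prescribed profile}

\noindent\textbf{Lemma 4.} \emph{Assume (A), let $g$ converge to a positive limit, and fix $\delta>0$. Let $d\in(0,1]^N$ satisfy $g\bar d\le1-\delta$, and put $a^0_j=(1-gd_j)/h_j$. For large $N$ there is a strictly stable admissible network with $\|a-a^0\|=o(\sqrt N)$, $\Omega=0$ and}
\begin{equation}
X=I+(\rho-1)\,\hat a\hat a^\top,\qquad\rho=(1+o(1))\,\eta/Q(d).
\label{eq:Xrank}
\end{equation}

\noindent\emph{Proof.} Sort the units by $d_j$ and pair consecutive ones. Let $U_0$ act on each pair as a rotation whose cosine is one of the two values $d_j$, and as the identity on a leftover unit. Then $\sum_j((U_0)_{jj}-d_j)^2\le2$. Because the cosines are positive, $U_0=(I-K_0)^{-1}(I+K_0)$ with $K_0$ antisymmetric and $\|K_0\|<1$.

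Let $a$ range over the ball $\mathcal B=\{\|a-a^0\|\le\delta\sqrt N/2\}$, on which $h\cdot a\ge\delta N/2$. Put
\begin{equation}
b=\frac{\hat h+\hat a}{\|\hat h+\hat a\|},\qquad r=\frac{\hat h-\hat a}{\|\hat h+\hat a\|},\qquad G=(I-bb^\top-rr^\top)^{1/2},\qquad K=rb^\top-br^\top+GK_0G .
\end{equation}
This is a norm-preserving completion of Parrott's type~\cite{Parrott}. We have $r\perp b$ and $\|r\|<1$, so $G$ is well defined and its kernel is spanned by $b$. For a complex unit vector $v$,
\begin{equation}
|v^*Kv|\le|b^\top v|^2+|r^\top v|^2+\|K_0\|\,\|Gv\|^2=1-(1-\|K_0\|)\|Gv\|^2 .
\end{equation}
If $Gv=0$, the left side vanishes. Since $K$ is antisymmetric, we conclude that $\|K\|<1$.

Hence $U(a)=(I-K)^{-1}(I+K)$ is orthogonal, depends continuously on $a$, and satisfies $U+U^\top\succ0$. The relation $Kb=r$ says that $U\hat a=\hat h$. The difference $U(a)-U_0$ has the same rank as $K-K_0$, which is at most $6$, so its Frobenius norm is bounded.

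Define a continuous map on $\mathcal B$ by
\begin{equation}
\mathcal T(a)_j=\bigl[1-\bigl((gI+\Delta)U(a)\bigr)_{jj}\bigr]/h_j .
\end{equation}
By the preceding estimates and Eq.~(\ref{eq:Delta}), $\|\mathcal T(a)-a^0\|=o(\sqrt N)$ uniformly on $\mathcal B$. Brouwer's theorem gives a fixed point $a$. The matrix
\begin{equation}
A=ha^\top+(gI+\Delta)U=PU,\qquad P=gI+\Delta+\sqrt N\|a\|\,\hat h\hat h^\top\succ0,
\end{equation}
has unit diagonal. If $Av=\lambda v$, then $v^*Uv=\lambda\,v^*P^{-1}v$, so $\operatorname{Re}\lambda>0$.

We have $Y=(\Pi+\rho^{-1/2}\hat h\hat h^\top)U$ with $\rho^{-1/2}=(g+\sqrt N\|a\|)/(N\sqrt\eta)$. This gives $\Omega=0$ and Eq.~(\ref{eq:Xrank}). The vector $A^\top h/N$ is the fixed point multiplied by $1+O(1/N)$, so it too lies within $o(\sqrt N)$ of $a^0$. \hfill$\square$

\subsection{Proof of Theorem 1}

\emph{Upper bound.} On the convex set (\ref{eq:D}), $Q$ equals $q_-$ at the constant profile $\min(1,1/g)$. It equals $q_+$ at $d=0$ if $g\le2$. If $g>2$, it equals $q_+-O(1/N)$ at a maximizer for $L(1/g)$ with at most one fractional coordinate. By continuity there are profiles with $Q(d)\to q_*>0$.

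Replace $d_j$ by $(1-2\delta)d_j+\delta\min(1,1/g)$. This changes $Q$ by $O(\delta)$ and makes Lemma~4 applicable. The resulting network has $\Phi_2=\psi(\rho)$ and $\max_j|\hat a_j|\to0$. By Eq.~(\ref{eq:Xrank}), $\sum_j(X_{jj}-1)^2\to0$, and so
\begin{equation}
\Phi-\Phi_2=\sum_j\Bigl[\frac2p\psi(X_{jj}^{p/2})-\psi(X_{jj})\Bigr]
\label{eq:diff}
\end{equation}
tends to zero. Letting $\delta\to0$ after $N\to\infty$ gives $\limsup\Phi_{\min}\le\phi$.

\emph{Lower bound.} Take admissible networks with $\Phi=O(1)$. By Eq.~(\ref{eq:Phi}), the $X_{jj}$ lie in a fixed compact interval of $(0,\infty)$ and $\sum_j(X_{jj}-1)^2=O(1)$. Equation~(\ref{eq:diff}) then gives $\Phi_2=O(1)$. Hence $X$ and $X^{-1}$ are bounded, $q\asymp1$, and Lemma~3 gives $\max_j|\hat a_j|\to0$.

The vector $b_j=\sqrt{X_{jj}}\,\hat a_j$ satisfies $b^\top Rb=\eta/q$ by Eq.~(\ref{eq:split}). Also
\begin{equation}
\bigl|\|b\|^2-1\bigr|\le\max_j|\hat a_j|\,\Bigl(\sum_j(X_{jj}-1)^2\Bigr)^{1/2}\to0 .
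\end{equation}
Since $\psi$ is convex and non-negative,
\begin{equation}
\Phi\ge\Tr\psi(R)\ge\psi\bigl(b^\top Rb/\|b\|^2\bigr)=\psi(\eta/q)+o(1).
\label{eq:lower}
\end{equation}
Together with Eq.~(\ref{eq:qrange}), this proves (a).

\emph{Structure.} The function $\psi(\eta/q)$ is strictly decreasing for $q<\eta$. If $\eta>q_+$ and $\Phi\to\phi$, Eq.~(\ref{eq:lower}) therefore forces $q\to q_+$. Lemma~3 supplies $\mathcal E$ and Eqs.~(\ref{eq:dale}) and (\ref{eq:spec}).

By Eq.~(\ref{eq:dale}), all but $o(N)$ rows $i$ satisfy
\begin{equation}
\frac1N\sum_jw_{ij}h_j=h_i(1-gf)+o(1),\qquad\frac1N\sum_j|w_{ij}|h_j=h_i\bigl(1+(g-2)f\bigr)+o(1).
\end{equation}
This gives the two limits of $\mathcal O_{EI}$.

Lastly, suppose $\|\Delta\|=O(1)$. By Eq.~(\ref{eq:split}), every column of $A-ha^\top$ has bounded Euclidean norm. For all but $o(N)$ units $j$ we have $|h_ja_j-t_j|\le1/2$, and then $h_ia_j$ has the sign of $t_j$ and is bounded away from zero. Only $O(1)$ entries of such a column of $A$ can have a different sign. \hfill$\square$

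\subsection{A stable network with two hubs}

From here on the hypotheses of Theorem~2 are in force, so $\Phi=\Phi_2$. Note that $\eta\to\infty$ and $g^2/N=\eta/\kappa\to0$. If the limit of $g$ is positive, then $N\to\infty$ and $\ln\kappa\sim\ln N$. With $B=\Pi A=g\Pi Y$ we have
\begin{equation}
A=\one a^\top+B,\qquad a_j=1-B_{jj},\qquad Y=\hat ha^\top/\sqrt{N\eta}+B/g .
\label{eq:AB}
\end{equation}

\noindent\textbf{Lemma 5.} \emph{There are strictly stable admissible networks with $\Phi=\ln(\kappa/2)+o(1)$.}

\medskip
\noindent\emph{Proof.} Let $N\ge3$ and $\sigma=\sqrt{N\eta}$. In terms of the coordinate vectors $e_j$, put
\begin{equation}
u=\frac{e_1-e_2}{\sqrt2},\qquad v=\frac{e_1+e_2}{\sqrt2},\qquad z=\frac{e_3+\dots+e_N}{m},\qquad z'=\frac{\sqrt2\,z-mv}{\sqrt N},\qquad m=\sqrt{N-2}.
\end{equation}
Both $(u,v,z)$ and $(\hat h,u,z')$ are orthonormal bases of the same subspace $V$. Let $U'$ vanish on $V$ and be orthogonal on $V^\perp$, where its eigenvalues have positive real parts and $g\Tr U'\le N/2$. If $g\to0$, the identity on $V^\perp$ will do. Otherwise take plane rotations with a small positive cosine, and at most one eigenvalue $1$.

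Set $B=\sigma uv^\top+gz'z^\top+gU'$ and define $a$ and $A$ by Eq.~(\ref{eq:AB}). Then $a_1=1-\sigma/2$, $a_2=1+\sigma/2$, and $a=-\sigma u/\sqrt2+a'$ with $|a'_j|\le1+g$.

The subspace $V$ is invariant under $A$, and $A$ acts as $gU'$ on the quotient. In the basis $(u,v,z)$, with $\alpha=a\cdot z$,
\begin{equation}
A|_V=\begin{pmatrix}0&\sigma&0\\-\sigma&2&\sqrt2\,\alpha-gm/\sqrt N\\-\sigma m/\sqrt2&\sqrt2\,m&m\alpha+g\sqrt{2/N}\end{pmatrix}.
\end{equation}
Its characteristic polynomial is $\lambda^3-c_1\lambda^2+c_2\lambda-c_3$, where
\begin{equation}
c_1=N-g\Tr U'\ge N/2,\qquad c_2=\sigma^2+g\sqrt{2N},\qquad c_3=\sigma^2g\sqrt{N/2}.
\end{equation}
These numbers are positive, and $c_1c_2>c_3$ once $g^2\le N/2$. By the Routh--Hurwitz criterion, $A$ is strictly stable.

Next, $Y=Y_0(I-\sqrt2\,u\,a'^\top/\sigma)$, where $Y_0=-\hat hu^\top/\sqrt2+\sqrt\kappa\,uv^\top+z'z^\top+U'$. The singular values of $Y_0$ are $1/\sqrt2$, $\sqrt\kappa$ and otherwise $1$, while $\|a'\|/\sigma=O(\eta^{-1/2})$. The second factor therefore changes $X$ by a matrix of rank at most $2$ and norm $o(1)$, and changes $\det X$ by a factor $1+o(1)$. Hence $\Phi=\psi(2)+\psi(1/\kappa)+o(1)=\ln(\kappa/2)+o(1)$.

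For $N=2$ take $B=\sigma uv^\top$. Then $A$ has trace $2$ and determinant $\sigma^2$, and the computation of $\Phi$ is unchanged. \hfill$\square$

\subsection{Proofs of Theorem 2 and the Corollary}

We classify networks by $\omega=g\Omega/\sqrt N$, which is a continuous function of $A$. By the definition of $\kappa$ and Eq.~(\ref{eq:AB}),
\begin{equation}
\Omega^2=\kappa\omega^2/\eta,\qquad\quad\|a-\one\|\le\|B\|_F\le\sqrt N\,(g+\omega).
\label{eq:omega}
\end{equation}

\subsubsection*{Networks with $\omega\to0$}

Suppose that $\omega\to0$ and $\Phi=O(\ln\kappa)$. Then $q\le q_++o(1)$. This follows from Eq.~(\ref{eq:omega}) if $g\to0$, and from case (ii) of Lemma~3 otherwise. Lemma~1 now gives
\begin{equation}
\Phi\ge\psi(\eta/q)+\Psi\ge(\Lambda/q_+-o(1))\ln\kappa+\Psi .
\label{eq:small}
\end{equation}
If $\Phi/\ln\kappa\to\Lambda/q_+$, then $q\to q_+$. In that case Eq.~(\ref{eq:dale}) holds for $g\ne2$, again by Eq.~(\ref{eq:omega}) or Lemma~3.

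Conversely, there are strictly stable networks with $\omega=0$ and $\Phi/\ln\kappa\to\Lambda/q_+$. If $g\to0$, take $A=gI+(1-g)\one\one^\top$. Otherwise use Lemma~4 with $Q(d)$ approaching $q_+$, as in the proof of Theorem~1.

\subsubsection*{Networks with $\omega$ bounded away from zero}

Suppose that $\omega$ is bounded away from zero and $\Phi\le\ln\kappa+O(1)$. Put $\zeta=\eta/\omega^2$. By Eq.~(\ref{eq:omega}), $\xi\ge\eta/(1+g+\omega)^2\ge c_0\zeta$ for a constant $c_0>0$. Lemma~1 gives $\psi(\xi)-\ln\zeta\le O(1)$. Since $\psi$ is non-negative and grows linearly, it follows that
\begin{equation}
\zeta\asymp1,\qquad\xi\asymp1,\qquad\Omega^2\asymp\kappa .
\end{equation}
In particular $\omega\to\infty$.

Put $b_k=(y_k-1)^2/3$ and $\Sigma=\sum_kb_k\asymp\kappa$. By Lemma~1,
\begin{equation}
O(\kappa)\ge e^\Psi\ge\sum_{j<k}b_jb_k\ge\tfrac12\Sigma\,\bigl(\Sigma-\max_kb_k\bigr).
\end{equation}
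Thus $\Sigma-\max_kb_k=O(1)$, so $y_1^2\asymp\kappa$ and all the other $y_k$ are bounded.

Write $u=u_1$, $v=v_1$ and $\sigma=gy_1$, so that $\sigma^2\asymp N\eta$ and $\|B-\sigma uv^\top\|=O(1)$. Uniformly in the indices,
\begin{equation}
a_j=-\sigma u_jv_j+O(1),\qquad\quad A_{ij}=\sigma(u_i-u_j)v_j+O(1).
\label{eq:entries}
\end{equation}
As $\sqrt N=o(\sigma)$, we get $|a\cdot n|=\sigma(\chi+o(1))$, where $\chi=|\sum_ju_jv_jn_j|$. Because $v\perp n$, subtracting a constant from all the $u_j$ does not change $\chi$. Therefore
\begin{equation}
\chi\le\tfrac12\bigl(\max_ju_j-\min_ju_j\bigr)\le1/\sqrt2 .
\label{eq:chi}
\end{equation}
Since $\xi\asymp1$, we have $\chi\asymp1$ and $y_1^2=(1+o(1))\,\kappa/(\xi\chi^2)$. Inserting this in Lemma~1 gives
\begin{equation}
\Phi\ge\ln\frac\kappa2+2\psi\Bigl(\frac\xi2\Bigr)+\ln\frac1{2\chi^2}+\sum_{k\ge2}\psi(y_k^{-2})-o(1).
\label{eq:large}
\end{equation}
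The three middle terms are non-negative.

Suppose further that the network is optimal. By Lemma~5 these three terms tend to zero. Hence $\xi\to2$, $\chi\to1/\sqrt2$, $y_1^2\sim\kappa$, and $\sigma^2\sim N\eta\sim2/T$.

Near-equality in Eq.~(\ref{eq:chi}) gives $\|u-(e_1-e_2)/\sqrt2\|\to0$ after relabeling the units, and then $|v_1n_1-v_2n_2|\to1$. By the Cauchy--Schwarz inequality, the unit vectors $v$ and $n$ concentrate on coordinates $1$ and $2$, with $|v_j|-|n_j|\to0$ there. Their orthogonality gives $v_1n_1+v_2n_2\to0$. Hence $|v_1|$ and $|v_2|$ tend to $1/\sqrt2$, and Eq.~(\ref{eq:entries}) becomes Eq.~(\ref{eq:hub}).

If $N$ is bounded, every limit of $A/\sigma$ has the eigenvalues $\pm\sqrt{\epsilon_1\epsilon_2}$. Admissibility then forces $\epsilon_1\epsilon_2=-1$.

\subsubsection*{Completion of Theorem 2}

By Lemma~5, optimal networks have $\Phi\le\ln\kappa+O(1)$. Every subsequence of them has a further subsequence in one of the two classes above. Comparing Eqs.~(\ref{eq:small}) and (\ref{eq:large}) with the two constructions proves (a), (b) and (c).

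For (d), put $\omega_0=1/\ln\kappa$. On the surface $\omega=\omega_0$, Lemma~1 and Eq.~(\ref{eq:omega}) give $\Psi\ge(1-o(1))\ln\kappa$. By Eq.~(\ref{eq:small}), every admissible network on this surface has
\begin{equation}
\Phi\ge(\Lambda/q_++1-o(1))\ln\kappa .
\end{equation}
The minimum of $\Phi$ over admissible networks with $\omega\le\omega_0$ is $(\Lambda/q_++o(1))\ln\kappa$. It is therefore attained at $\omega<\omega_0$, and is a local minimum. For $\Lambda>q_+$ the optimal networks have $\omega\to\infty$, so every path to them crosses the surface. \hfill$\square$

\subsubsection*{The jump at fixed size}

Fix $N$, and consider the interval of temperatures on which $1/2\le\eta/\ln\kappa\le2$. As $c\to1$ we have $g\to0$ uniformly on it, so $q_+=1$. Along any such sequence, optimal networks with $\omega\le1$ have $\omega\to0$, and those with $\omega\ge1$ have $\omega\to\infty$.

The temperatures that admit an optimal network with $\omega\le1$ form a closed set, by compactness. So do those that admit one with $\omega\ge1$. The two sets cover the interval. For $c$ near $1$ each contains an endpoint, by the comparison made for Theorem~2. They therefore share a point $T_c$. There both Eq.~(\ref{eq:small}) and Eq.~(\ref{eq:large}) bound $\Phi_{\min}$, so Theorem~2(a) gives $\eta\sim\ln\kappa$. As $\eta\sim2/(NT)$, this is the stated value of $T_c$.

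For the first network, Eq.~(\ref{eq:omega}) gives $A\to\one\one^\top$, and $\Tr X\ge\eta/q\sim\eta$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with $t\le(1+\varepsilon)\psi(t)+C_\varepsilon$, so $\Tr X\le(1+o(1))\Phi\sim\eta$. Hence $E=\frac T2\Tr X\to1/N$.

For the second network, $\xi\to2$, $y_1^2\sim\kappa$ and the other $y_k$ tend to $1$. Lemma~1 gives $\ln\det X=-\ln(\kappa/2)+o(1)$, so $\Tr X=\Phi+N+\ln\det X\to N$ and $E\sim NT_c/2$.

The minimal free energy is a minimum of the affine functions $E-TS$. Two minimizers with different energies at $T_c$ thus produce a kink in it, and a jump in the optimal energy. \hfill$\square$

\end{document}
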